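\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\BE}{\mathsf{E}}
\newcommand{\BP}{\mathsf{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ta}{{\tilde\alpha}}
\newcommand{\tF}{\widetilde F}
\numberwithin{equation}{section}

\title{Condescension in Social Learning with Tail-Regular Signals:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arieli, Babichenko, M\"uller, Pourbabaee and Tamuz study sequential learning by agents who misjudge one another's signals. For continuous, symmetric, tail-regular signals with true exponent $\alpha$ and perceived exponent $\ta\neq\alpha$, they show that asymptotic learning and efficient learning are each equivalent to $0<\ta-\alpha<1$. We give a short, self-contained proof of this theorem. It rests on one estimate: after every history, the perceived odds that the latest action is correct, raised to the power $\ta$, are within a constant factor of the current streak of identical actions.
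\end{abstract}

\section{Introduction}

People who learn by watching others must decide how much a consensus is worth. If they value it too highly, a mistaken consensus may never be challenged. If they value it too little, even a correct one will not last.

\cite{ABMPT} locate the range between these two failures in the sequential model of \cite{Banerjee}, \cite{BHW} and \cite{SS}. In their setting, private beliefs have a continuous, symmetric distribution whose tails decay with exponent $\alpha$, while each agent thinks that everyone else's exponent is $\ta$. Their main theorem concerns $\ta\neq\alpha$. If $\alpha<\ta<\alpha+1$, the expected number of mistakes is finite. Otherwise there are infinitely many mistakes with positive probability.

We give a short proof of this theorem, under the same assumptions and for every prior. The idea is to follow the perceived odds $z$ that the latest action is correct, and to treat $z^{\ta}$ as a clock. Whenever the action changes, the clock is reset to a bounded value. Whenever the action is repeated, the clock advances by an amount lying between two positive constants. After $k$ identical actions it therefore reads $k$, up to a constant factor, no matter what happened earlier. Consequently, the next agent breaks the run with probability of order $k^{-(\alpha+1)/\ta}$ if the run is correct, and of order $k^{-\alpha/\ta}$ if it is wrong. The theorem is read off from these two sequences.

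The original proof passes through fifteen lemmas and five auxiliary propositions.\footnote{Numbered results of \cite{ABMPT} refer to the arXiv version dated February 2024.} It bounds the public belief by solutions of differential equations (their Lemmas 8 and 9) and reduces asymptotic learning to immediate herding (Lemmas 10 and 11). Because the constants in those bounds depend on the initial belief, it obtains uniformity from separate compactness and uniform convergence arguments (Lemmas 7, 13 and 14). It then controls the length of wrong runs through a second, correctly specified belief process and Raabe's test (Proposition 7). The clock estimate is uniform from the outset, and it makes all four steps unnecessary. The complete argument consists of the updating rule in Section~\ref{sec:updating}, three short lemmas, and a count of runs.

\paragraph{Related Literature.}
The closest work is of course \cite{ABMPT}, and we keep several of its ingredients. The orders of the two conditional tails are their Lemma 4, which they prove by a similar truncation. The growth rate of the odds along an initial herd is the content of their Lemmas 8 and 9, and the bound on the odds after a change of action is their Proposition 7(ii). Our contribution is to obtain the growth rate after all histories at once, from a one-step calculation, and to deduce the whole theorem directly from it. Everything we use is proved below.

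Bounding the number of runs and their lengths separately is the approach of \cite{HMT} and \cite{RV}, and is also followed by \cite{ABMPT}. The fact that the public belief favors the latest action is the overturning principle of \cite{Sorensen}. Raising a slowly moving recursive sequence to a power that makes its increments nearly constant is a classical device, familiar from the iterated sine; see \citet[Chapter 8]{deBruijn} for such recursions.

\cite{Chen} characterizes complete learning with power tails in a model with ambiguity, and \cite{ABMPT} note that Propositions~\ref{prop:anti} and~\ref{prop:over} below can be found in his supplementary material. \cite{BHJ} apply the condescension theorem to a planner who dictates strategies, and show that transfers can produce a similar effect.

\section{Model}

\subsection{Social Learning with Misspecification}

The model is that of \cite{ABMPT}. The state $\theta\in\{\ell,h\}$ equals $h$ with probability $\pi\in(0,1)$. Agents $n=1,2,\ldots$ act in order. Agent $n$ sees $a_1,\ldots,a_{n-1}$ and a private signal, and picks as her action $a_n\in\{\ell,h\}$ the state she considers more likely.

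Given $\theta$, the signals are i.i.d. We identify the signal of agent $n$ with the posterior $q_n$ on $h$ that it induces from a uniform prior.\footnote{This is the normalization used in the updating formulas of \cite{ABMPT}. The prior $\pi$ enters through the public belief.} Its conditional distribution functions $F_\ell$ and $F_h$ thus satisfy
\begin{equation}\label{eq:lr}
  \dd F_h(q)=\frac{q}{1-q}\,\dd F_\ell(q).
\end{equation}
Each agent reads her own signal correctly, but believes that the signals of the others are drawn from another pair $(\tF_\ell,\tF_h)$ satisfying \eqref{eq:lr}. These beliefs are common knowledge. We write $\BP$ for true probabilities and $\widetilde\BP$ for perceived ones.

\begin{assumption}[Continuity and symmetry]\label{as:sym}
The four distribution functions are continuous, and $F_\ell(q)+F_h(1-q)=\tF_\ell(q)+\tF_h(1-q)=1$ for all $q$.
\end{assumption}

\subsection{Efficiency}

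Let $W=\#\{n\geq1: a_n\neq\theta\}$ count the mistakes.

\begin{definition}
There is \emph{asymptotic learning} if $\BP(W<\infty)=1$, and \emph{efficient learning} if $\BE[W]<\infty$.
\end{definition}

\subsection{Condescension}

Put $F=(F_\ell+F_h)/2$ and $\tF=(\tF_\ell+\tF_h)/2$. We write $f\asymp g$ when $f/g$ lies between two positive constants that depend only on $\pi$ and the four distribution functions. In particular, these constants never depend on the time or on the history of actions.

\begin{assumption}[Tail-regularity]\label{as:tail}
There are $\alpha,\ta>0$ such that $F(q)\asymp q^\alpha$ and $\tF(q)\asymp q^{\ta}$ on $(0,1/2]$.
\end{assumption}

Since $F$ and $\tF$ are monotone and bounded, it is equivalent to ask for these bounds only near $0$. A larger exponent means that strong signals are rarer, so agents are called \emph{condescending} when $\ta>\alpha$. Assumptions~\ref{as:sym} and~\ref{as:tail} are in force throughout.

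\section{Results}

The following is Theorem 1 of \cite{ABMPT}. Section~\ref{sec:dynamics} sets out the mechanism, and Appendices~\ref{app:prelim}--\ref{app:main} contain the proofs.

\begin{theorem}\label{thm:main}
If $\ta\neq\alpha$, then asymptotic learning and efficient learning are each equivalent to $0<\ta-\alpha<1$.
\end{theorem}

The proof also recovers their description of the two ways in which learning fails.

\begin{proposition}\label{prop:anti}
If $\ta<\alpha$, then with positive probability every agent takes the wrong action.
\end{proposition}

\begin{proposition}\label{prop:over}
If $\ta\geq\alpha+1$, then almost surely the action changes infinitely often.
\end{proposition}

For $\ta=\alpha$, \cite{ABMPT} conjecture that efficiency can go either way, according to finer features of the distributions. The next proposition confirms this. It is a by-product of our argument and is not needed for Theorem~\ref{thm:main}. Its proof is in Appendix~\ref{app:boundary}.

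\begin{proposition}\label{prop:boundary}
Suppose that $\ta=\alpha$ and that $F(q)/\tF(q)\to\rho$ as $q\to0$. Then learning is efficient if $\rho>\alpha$, and is not efficient if $\rho<\alpha$.
\end{proposition}

Both cases occur for every $\alpha$. Indeed, starting from two identical pairs, one obtains any $\rho>0$ by mixing one of them with a continuous symmetric pair supported in $[1/4,3/4]$.

\section{Dynamics}\label{sec:dynamics}

\subsection{Belief Updating}\label{sec:updating}

It is convenient to add a fictitious action $a_0$, equal to $h$ if $\pi\geq1/2$ and to $\ell$ otherwise. For $n\geq0$ define
\[
  z_n=\frac{\widetilde\BP(\theta=a_n\mid a_1,\ldots,a_n)}{\widetilde\BP(\theta\neq a_n\mid a_1,\ldots,a_n)},
  \qquad t_n=\frac{1}{1+z_n}.
\]
Thus $z_n$ is the perceived public odds in favor of the latest action, and $z_0\geq1$.

If $a_n=h$, agent $n+1$ assigns odds $z_nq_{n+1}/(1-q_{n+1})$ to $h$, and so she switches when $q_{n+1}<t_n$. If $a_n=\ell$, she switches when $1-q_{n+1}<t_n$. Ties have probability zero. By symmetry, the two cases give the same formula:
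\begin{equation}\label{eq:switch}
  \BP(a_{n+1}\neq a_n\mid\theta,a_1,\ldots,a_n)=
  \begin{cases}
    F_h(t_n)&\text{if }a_n=\theta,\\
    F_\ell(t_n)&\text{if }a_n\neq\theta.
  \end{cases}
\end{equation}
The other agents believe that \eqref{eq:switch} holds with $\tF_h$ and $\tF_\ell$. Bayes' rule then gives
\begin{equation}\label{eq:update}
  z_{n+1}=
  \begin{cases}
    z_n\cdot\dfrac{1-\tF_h(t_n)}{1-\tF_\ell(t_n)}&\text{if }a_{n+1}=a_n,\\[3ex]
    \dfrac1{z_n}\cdot\dfrac{\tF_\ell(t_n)}{\tF_h(t_n)}&\text{if }a_{n+1}\neq a_n.
  \end{cases}
\end{equation}

\subsection{The Public Odds as a Clock}

A \emph{run} is a maximal block of consecutive equal terms of $a_0,a_1,a_2,\ldots$. It is \emph{correct} if these terms equal $\theta$, and \emph{wrong} otherwise. Let $k_n\geq1$ be the position of $a_n$ within its run.

\begin{lemma}[Clock]\label{lem:clock}
After every history, $z_n\geq1$ and $z_n^{\ta}\asymp k_n$. Hence $t_n\leq1/2$ and $t_n\asymp k_n^{-1/\ta}$.
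\end{lemma}

The reason is visible in \eqref{eq:update}. A repetition multiplies $z_n$ by $1+u$, with $u$ of order $z_n^{-\ta}$, and this adds a quantity of order one to $z_n^{\ta}$. A switch carries a likelihood ratio of order $z_n$, which cancels the accumulated odds.

\subsection{Run Lengths and Learning}

Substituting Lemma~\ref{lem:clock} into \eqref{eq:switch} tells us how long runs last.

\begin{lemma}[Run lengths]\label{lem:runs}
Condition on $\theta$ and on a history $a_0,\ldots,a_n$ whose last term begins a run. The length $L\in\{1,2,\ldots,\infty\}$ of this run satisfies, for all $m\geq1$,
\[
  -\log\BP(L>m\mid\theta,a_0,\ldots,a_n)\asymp\sum_{k=1}^m k^{-\gamma},
  \qquad
  \gamma=\begin{cases}
    (\alpha+1)/\ta&\text{if the run is correct},\\
    \alpha/\ta&\text{if the run is wrong}.
  \end{cases}
\]
\end{lemma}

So a run has a chance of lasting forever exactly when $\gamma>1$, and it has bounded expected length when $\gamma<1$. The condition $0<\ta-\alpha<1$ says precisely that $\gamma>1$ for correct runs and $\gamma<1$ for wrong ones.

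\section{Conclusion}

With continuous, symmetric, tail-regular signals, the length of the current run determines the public odds up to a constant factor. The perceived exponent fixes how quickly these odds grow, and the true exponent fixes how often a signal is strong enough to overcome them. The two thresholds $\ta=\alpha$ and $\ta=\alpha+1$ are the points at which the series in Lemma~\ref{lem:runs} becomes harmonic, for wrong runs and for correct runs respectively. At the first threshold, Proposition~\ref{prop:boundary} does not decide efficiency when $\rho=\alpha$ or when $F/\tF$ has no limit.

\appendix

\section{Preliminaries}\label{app:prelim}

\begin{lemma}[Tails]\label{lem:tails}
For $t\in(0,1/2]$,
\begin{gather}
  F_h(t)\leq\frac{t}{1-t}\,F_\ell(t)\leq F_\ell(t)\leq F_\ell(1/2)<1,\label{eq:order}\\
  F_\ell(t)\asymp t^\alpha,\qquad F_h(t)\asymp t^{\alpha+1},\qquad F_\ell(t)-F_h(t)\asymp t^\alpha.\label{eq:tails}
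\end{gather}
The same holds for $(\tF_\ell,\tF_h)$ with $\ta$ in place of $\alpha$.
\end{lemma}

\begin{proof}
Integrating \eqref{eq:lr} over $[0,t]$ gives the first inequality in \eqref{eq:order}, and the next two hold because $t\leq1/2$. Hence $F(t)\leq F_\ell(t)\leq2F(t)$. This gives $F_\ell(t)\asymp t^\alpha$, and with it the other two upper bounds in \eqref{eq:tails}. It also lets us fix $\ve\in(0,1)$ such that $F_\ell(\ve t)\leq F_\ell(t)/2$ for all $t\leq1/2$. The remaining lower bounds follow from \eqref{eq:lr}:
\[
  F_h(t)\geq\int_{\ve t}^t q\,\dd F_\ell(q)\geq\frac{\ve t}{2}\,F_\ell(t),
  \qquad
  F_\ell(t)-F_h(t)=\int_0^t\frac{1-2q}{1-q}\,\dd F_\ell(q)\geq\frac12\,F_\ell(t/2).
\]
Finally, $1-F_\ell(1/2)=F_h(1/2)>0$ by symmetry. The perceived pair satisfies the same hypotheses.
\end{proof}

\section{The Evolution of the Public Odds}\label{app:odds}

\begin{proof}[Proof of Lemma~\ref{lem:clock}]
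Suppose that $z_n\geq1$, as is the case for $n=0$. Then $t_n\leq1/2$ and $t_n\asymp t_n/(1-t_n)=1/z_n$. We apply Lemma~\ref{lem:tails} to the perceived pair in each case of \eqref{eq:update}.

If $a_{n+1}\neq a_n$, then \eqref{eq:order} gives $z_{n+1}\geq1$, and \eqref{eq:tails} gives $z_{n+1}\asymp1/(z_nt_n)\asymp1$.

If $a_{n+1}=a_n$, then $z_{n+1}=z_n(1+u)$, where
\[
  u=\frac{\tF_\ell(t_n)-\tF_h(t_n)}{1-\tF_\ell(t_n)}\asymp z_n^{-\ta}\leq1.
\]
In particular $z_{n+1}>z_n\geq1$. As $u$ is bounded, $(1+u)^{\ta}-1\asymp u$ by the mean value theorem, and so
\[
  z_{n+1}^{\ta}-z_n^{\ta}=z_n^{\ta}\big((1+u)^{\ta}-1\big)\asymp z_n^{\ta}\,u\asymp1.
\]

By induction, $z_n\geq1$ for all $n$. Moreover, $z_n^{\ta}$ equals its value at the start of the current run plus $k_n-1$ increments. Each of these $k_n$ terms lies between two fixed positive constants, and so $z_n^{\ta}\asymp k_n$.
\end{proof}

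\begin{proof}[Proof of Lemma~\ref{lem:runs}]
Let $p_k$ be the conditional probability that the run ends with its $k$th term, given that it reaches that term. The conditional probability of $L>m$ is then $\prod_{k=1}^m(1-p_k)$. Reaching the $k$th term determines the history up to time $n+k-1$. By \eqref{eq:switch}, $p_k$ therefore equals $F_h(t_{n+k-1})$ for a correct run and $F_\ell(t_{n+k-1})$ for a wrong one. Lemma~\ref{lem:clock} and \eqref{eq:tails} give $p_k\asymp k^{-\gamma}$. Since $p_k\leq F_\ell(1/2)<1$ by \eqref{eq:order}, we have $-\log(1-p_k)\asymp p_k$. Summing over $k\leq m$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} and Propositions~\ref{prop:anti} and~\ref{prop:over}}\label{app:main}

We apply Lemma~\ref{lem:runs} in each of three cases.

\medskip\noindent\emph{Case 1: $\ta<\alpha$.}
With positive probability $\theta\neq a_0$, so that the first run is wrong. It then has $\gamma>1$, the series $\sum_kk^{-\gamma}$ converges, and the run is infinite with positive probability. This proves Proposition~\ref{prop:anti}, and $\BP(W=\infty)>0$.

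\medskip\noindent\emph{Case 2: $\ta\geq\alpha+1$.}
Both kinds of run have $\gamma\leq1$. The series diverges, and so almost surely every run ends. This proves Proposition~\ref{prop:over}, and $\BP(W=\infty)=1$.

\medskip\noindent\emph{Case 3: $\alpha<\ta<\alpha+1$.}
A correct run has $\gamma>1$, and so it is infinite with conditional probability at least some $\delta>0$. A wrong run has $\gamma<1$. Since $\sum_{k\leq m}k^{-\gamma}\geq m^{1-\gamma}$, its conditional expected length is at most
\[
  M=\sum_{m\geq0}\exp\big(-c\,m^{1-\alpha/\ta}\big)<\infty
\]
for some $c>0$. Neither $\delta$ nor $M$ depends on the state or on the history at which the run begins.

Let $L_j$ be the length of the $j$th wrong run, with $L_j=0$ if there is no such run. Between two successive wrong runs lies a correct run that ends, and so $\BP(L_{j+1}>0)\leq(1-\delta)\,\BP(L_j>0)$. Therefore
\begin{equation}\label{eq:count}
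  \BE[W]\leq\sum_{j\geq1}\BE[L_j]\leq M\sum_{j\geq1}\BP(L_j>0)\leq\frac{M}{\delta}<\infty.
\end{equation}

When $\ta\neq\alpha$ the three cases are exhaustive. Since $\BE[W]<\infty$ forces $W<\infty$ almost surely, both kinds of learning hold in Case 3 and neither holds in Cases 1 and 2. This proves Theorem~\ref{thm:main}.\qed

\section{Proof of Proposition~\ref{prop:boundary}}\label{app:boundary}

By \eqref{eq:tails}, both $F_h(t)/F_\ell(t)$ and $\tF_h(t)/\tF_\ell(t)$ vanish as $t\to0$. Hence $F_\ell(t)/\tF_\ell(t)\to\rho$, and
\[
  -\log\big(1-F_\ell(t)\big)\Big/\log\frac{1-\tF_h(t)}{1-\tF_\ell(t)}\longrightarrow\rho.
\]
Fix $\ve>0$ and follow a wrong run that begins at time $n$, with $p_k$ as in the proof of Lemma~\ref{lem:runs}. By this limit, \eqref{eq:update} and Lemma~\ref{lem:clock}, there is a $K$, independent of the history, such that for all $k>K$,
\[
  (\rho-\ve)\log\frac{z_{n+k}}{z_{n+k-1}}\leq-\log(1-p_k)\leq(\rho+\ve)\log\frac{z_{n+k}}{z_{n+k-1}}.
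\]
Sum over $K<k\leq m$. The outer sums telescope, and $z_{n+m}/z_{n+K}\asymp(m/K)^{1/\alpha}$ by Lemma~\ref{lem:clock}. The first $K$ factors $1-p_k$ lie between $1-F_\ell(1/2)$ and $1$. So there is a constant $C$, depending on $\ve$ but not on the history, such that for all $m\geq1$,
\[
  C^{-1}m^{-(\rho+\ve)/\alpha}\leq\BP(L>m\mid\theta,a_0,\ldots,a_n)\leq C\,m^{-(\rho-\ve)/\alpha}.
\]

Take $\ve<|\rho-\alpha|$. If $\rho>\alpha$, the upper bound is summable, and wrong runs have uniformly bounded expected length. Correct runs still have $\gamma=(\alpha+1)/\alpha>1$, and so \eqref{eq:count} applies. If $\rho<\alpha$, the lower bound is not summable. Given $\theta\neq a_0$, the length $L$ of the first run then has infinite expectation and $W\geq L-1$. Hence $\BE[W]=\infty$.\qed

\end{document}
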